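# No Regret without Confidence Bands: A Short Proof for Decentralized High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the no-regret theorem of Hoang et al. (2018) for *decentralized high-dimensional Bayesian optimization* (DEC-HBO). The established argument builds confidence intervals at the queries, builds further intervals on a sequence of grids, and transfers them to the maximizer by rounding. We replace these steps with one Gaussian tail bound and Markov's inequality. These show that the inputs which beat the current query by a wide margin have too little volume to cover a neighborhood of the maximizer. The argument treats finite and continuous domains together and recovers the original bounds with the original exploration parameters. Sublinearity then follows from the pigeonhole principle, with no spectral estimates.

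## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive function by modeling it as a *Gaussian process* (GP) and choosing each query with an acquisition function. In high dimensions, the acquisition function is itself hard to maximize. Kandasamy, Schneider, and Póczos (2015) therefore model the objective as a sum of functions of disjoint groups of coordinates, and Hoang et al. (2018) and Rolland et al. (2018) let the groups overlap. The main theorem of Hoang et al. states that, under a condition on the posterior variances, the cumulative regret of DEC-HBO satisfies

$$R_n\le (Cn\beta_n\gamma_n)^{1/2}+\pi^2/6\in o(n)$$

with high probability. Here $\beta_n$ is the exploration parameter and $\gamma_n$ is the total maximum information gain.

The obstacle in proving this is that the maximizer depends on the random objective, so a pointwise Gaussian tail bound does not apply to it. The usual remedy, due to Srinivas et al. (2010), is to make confidence intervals hold simultaneously on a fine grid.

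Our observation is that no interval at or near the maximizer is needed. It is enough that *some* nearly optimal input fails to beat the query by a wide margin. A fixed input does so with small probability, so the inputs that do so have small volume. The nearly optimal inputs have larger volume, wherever the maximizer lies.

After describing the setting (Sections 2 and 3), we state this volume estimate and the regret bounds that follow from it (Section 4), and compare the argument with earlier ones (Section 5). The proofs, in Appendices A to C, use only textbook probability and linear algebra.

## 2 Background and Notations

This section fixes the performance criterion and reviews how regret bounds of this kind have been proved.

### 2.1 Zeroth-Order Optimization

Let $\mathcal D\subseteq[0,r]^d$ be compact, and possibly finite. In iteration $t$, an algorithm chooses $\mathbf x_t\in\mathcal D$ as a measurable function of its earlier observations. It then sees $y_t\triangleq f(\mathbf x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$, $\sigma_\epsilon>0$, are independent of each other and of $f$. With $\mathbf x_*$ a maximizer of $f$, set

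$$r_t\triangleq f(\mathbf x_*)-f(\mathbf x_t),\qquad R_n\triangleq\sum_{t=1}^n r_t .$$

The algorithm has *no regret* if $R_n\in o(n)$. Throughout, $\delta\in(0,1)$ is fixed and $\pi_t\triangleq\pi^2t^2/6$, so that $\sum_t 1/\pi_t=1$.

### 2.2 Bayesian Optimization with No Regret

The closest earlier argument is the analysis of the *GP upper confidence bound* (GP-UCB) algorithm by Srinivas et al. (2010), which Hoang et al. apply factor by factor. It is the simplest earlier proof that we know, and it remains the standard one. Takeno, Inatsu, and Karasuyama (2023), Iwazaki (2025), and Wang, Wang, and Wei (2026) sharpen its conclusions while keeping its grids. Contal and Vayatis (2016) refine the grids by chaining. Bardou, Thiran, and Begin (2023) obtain the guarantee for their decentralized algorithm by appealing to the proofs of Hoang et al.

Other routes are known for other algorithms. Roy et al. (2026) analyze Thompson sampling in the frequentist setting without discretization. Zheng (2026) draws the exploration coefficient from the posterior and controls it by metric entropy. Both bound expected regret, and neither gives the theorem considered here.

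## 3 Problem Formulation

This section recalls the model and selection rule of Hoang et al. (2018).

### 3.1 Sparse Factor Graph Representation

**Assumption 1.** For a family $\mathcal U$ of possibly overlapping subsets of $\{1,\dots,d\}$, we have $f(\mathbf x)=\sum_{\mathcal I\in\mathcal U}f_{\mathcal I}(\mathbf x^{\mathcal I})$, where $\mathbf x^{\mathcal I}$ lists the coordinates in $\mathcal I$.

**Assumption 2.** The factors $f_{\mathcal I}$ are independent centered GPs with covariances $\sigma_0^{\mathcal I}(\cdot,\cdot)$ and pointwise variances at most $\sigma_s^2$, where $\sigma_s>0$.

We take $f(\mathbf x)$ to be jointly measurable in $\mathbf x$ and the random outcome. This is automatic for finite domains and for continuous sample paths, the two cases in the regret bounds.

### 3.2 Acquisition Function

Given $t$ observations, the factors remain jointly Gaussian, with means and variances

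$$\mu_t^{\mathcal I}(\mathbf x^{\mathcal I})=\mathbf k^\top(\mathbf K_t+\sigma_\epsilon^2\mathbf I)^{-1}\mathbf y,\qquad
\sigma_t^{\mathcal I}(\mathbf x^{\mathcal I})^2=\sigma_0^{\mathcal I}(\mathbf x^{\mathcal I},\mathbf x^{\mathcal I})-\mathbf k^\top(\mathbf K_t+\sigma_\epsilon^2\mathbf I)^{-1}\mathbf k. \tag{1}$$

Here $\mathbf y\triangleq(y_i)_{i\le t}$ and $\mathbf k\triangleq(\sigma_0^{\mathcal I}(\mathbf x^{\mathcal I},\mathbf x_i^{\mathcal I}))_{i\le t}$, while $\mathbf K_t\triangleq\sum_{\mathcal I}\mathbf K_t^{\mathcal I}$ with $\mathbf K_t^{\mathcal I}\triangleq(\sigma_0^{\mathcal I}(\mathbf x_i^{\mathcal I},\mathbf x_j^{\mathcal I}))_{i,j\le t}$. Write

$$\mu_{t-1}(\mathbf x)\triangleq\sum_{\mathcal I\in\mathcal U}\mu_{t-1}^{\mathcal I}(\mathbf x^{\mathcal I}),\qquad
w_t(\mathbf x)\triangleq\sum_{\mathcal I\in\mathcal U}\sigma_{t-1}^{\mathcal I}(\mathbf x^{\mathcal I}).$$

For a deterministic nondecreasing sequence $\langle\beta_t\rangle_t$, DEC-HBO selects

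$$\mathbf x_t\in\operatorname*{arg\,max}_{\mathbf x\in\mathcal D}\ \mu_{t-1}(\mathbf x)+\beta_t^{1/2}w_t(\mathbf x). \tag{2}$$

The algorithm performs this maximization by message passing. As in the original analysis, we take it to be exact.

## 4 Asymptotic Optimality

This section states one estimate for an arbitrary domain and then applies it to discrete and continuous domains. Define the *margin* and the *exceptional set* of iteration $t$ by

$$B_t\triangleq2\beta_t^{1/2}w_t(\mathbf x_t),\qquad
\mathcal E_t\triangleq\{\mathbf x\in\mathcal D:\ f(\mathbf x)-f(\mathbf x_t)>B_t\}.$$

**Theorem 1.** *Fix a probability measure $\nu$ on $\mathcal D$ and numbers $p_t\in(0,1]$. If $\beta_t\ge2\log(\pi_t/(\delta p_t))$ for all $t$, then*

$$\Pr\big(\forall t\ \ \nu(\mathcal E_t)<p_t\big)\ge1-\delta/2 .$$

Appendix A contains the proof. To sum the margins, we use the same information gain and variance condition as Hoang et al.

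**Definition 1.** Let $\gamma_n\triangleq\sum_{\mathcal I\in\mathcal U}\gamma_n^{\mathcal I}$, where

$$\gamma_n^{\mathcal I}\triangleq\sup_{\mathbf x_1,\dots,\mathbf x_n\in\mathcal D}\ \tfrac12\log\det(\mathbf I+\sigma_\epsilon^{-2}\mathbf K_n^{\mathcal I}).$$

This is the largest mutual information between $n$ values of $f_{\mathcal I}$ and their noisy observations, with repeated inputs allowed.

Let $\widehat\sigma_t^{\mathcal I}(\mathbf x^{\mathcal I})^2$ be the variance in (1) with $\mathbf K_t^{\mathcal I}$ in place of $\mathbf K_t$. It is the posterior variance that noisy observations of $f_{\mathcal I}$ alone would give.

**Condition V.** There is $h>0$ such that the selected queries satisfy $h\,\sigma_{t-1}^{\mathcal I}(\mathbf x_t^{\mathcal I})^2\le\widehat\sigma_{t-1}^{\mathcal I}(\mathbf x_t^{\mathcal I})^2$ for all $t$ and $\mathcal I$.

Assumption 4 of Hoang et al. implies Condition V, with $h$ the positive limit of their decreasing function. Put

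$$C\triangleq\frac{8|\mathcal U|\sigma_s^2}{h\log(1+\sigma_s^2/\sigma_\epsilon^2)} .$$

### Discrete Input Space

Under the uniform measure on a finite domain, a set of measure less than $1/|\mathcal D|$ is empty. This gives Theorems 1 and 2 of Hoang et al.

**Theorem 2.** *Let $\mathcal D$ be finite and $\beta_t\ge2\log(|\mathcal D|\pi_t/\delta)$. With probability at least $1-\delta$, we have $r_t\le B_t$ for all $t$ and, under Condition V,*

$$R_n\le(Cn\beta_n\gamma_n)^{1/2}\quad\text{for all }n .$$

*If $\beta_t\in\mathcal O(\log t)$, this bound is $o(n)$.*

Appendix B contains the proof.

**Remark.** Condition V is a real restriction, which we inherit from the original theorem. Suppose that one input is queried forever, and that $f_{\mathcal I}$ and $f$ have prior variances $v$ and $V$ there, with $0<v<V$. Then $(\widehat\sigma_t^{\mathcal I})^2\to0$ at that input, while $(\sigma_t^{\mathcal I})^2\to v(V-v)/V>0$. We therefore require the condition only along the realized queries. The high-probability events in our proofs do not depend on it, $h$ may depend on the run, and the bound on $R_n$ uses it only for $t\le n$.

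### Continuous Input Space

Smoothness ensures that the nearly optimal inputs have enough volume.

**Assumption 3.** There are $a,b>0$ such that, for every $L>0$, the function $f$ is $L$-Lipschitz in $\|\cdot\|_1$ with probability at least $1-a|\mathcal U|e^{-L^2/b^2}$.

This is the form in which Hoang et al. use the assumption, since their proof chooses $L$ according to $\delta$. Fix any $L>0$ for which $f$ is $L$-Lipschitz with probability at least $1-\delta/2$. Set

$$\tau_t\triangleq\max\{1,\ cLrdt^2\},$$

where $c=1$ if $\mathcal D=[0,r]^d$ and $c=2$ otherwise.

**Theorem 3.** *Let Assumption 3 hold and $\beta_t\ge2\log(\pi_t/\delta)+2d\log\tau_t$. With probability at least $1-\delta$, we have $r_t\le B_t+t^{-2}$ for all $t$ and, under Condition V,*

$$R_n\le(Cn\beta_n\gamma_n)^{1/2}+\pi^2/6\quad\text{for all }n .$$

*If $\beta_t\in\mathcal O(\log t)$, this bound is $o(n)$. In particular, it is $o(n)$ for the increasing sequence $\beta_t=2\log(\pi_t/\delta)+2d\log\tau_t$.*

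Appendix C contains the proof.

## 5 Discussion

This section checks that nothing in the original theorem is lost, identifies what has been simplified, and credits the ideas used.

**Strength.** Both original parameter choices satisfy our hypotheses. On a finite domain, Hoang et al. take $\beta_t=2\log(|\mathcal D||\mathcal U|\pi_t/\delta)$. On $[0,r]^d$, they take

$$\beta_t=2\log(4|\mathcal U|\pi_t/\delta)+2d\log(Lrdt^2),\qquad L=b\sqrt{\log(4|\mathcal U|a/\delta)},$$

where $Lrdt^2\ge1$ is their number of grid points per axis. Their constant, as printed, is $\beta_n$ times our $C$, and that extra factor is unnecessary.

Their proof treats the cube and takes sublinearity from Theorem 5 of Srinivas et al. (2010), which covers linear, squared exponential, and Matérn kernels. Ours covers every compact domain and every prior satisfying Assumptions 1 to 3. Faster rates for particular kernels still follow by inserting known bounds on $\gamma_n$.

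**Simplicity.** The two arguments compare as follows.

| Step | Srinivas et al.; Hoang et al. | This paper |
|---|---|---|
| Gaussian estimates | Intervals at the queries and, separately, on grids | One tail bound for $f(\mathbf x)-f(\mathbf x_t)$ |
| Reaching $\mathbf x_*$ | Construct grids, round $\mathbf x_*$, transfer the interval, apply optimism | Compare two volumes |
| Summing the margins | Log-determinant identity | The same identity |
| Growth of $\gamma_n$ | Submodularity and kernel eigenvalue asymptotics | Pigeonhole principle |

The first two rows replace all six lemmas of Hoang et al. On a finite domain, our averaging amounts to a union bound, so the main saving is in the continuous case. For the last row, Vakili, Khezeli, and Picheny (2021) have a more direct argument than Srinivas et al., but it also needs eigenvalue decay.

When $|\mathcal U|=1$, Condition V holds with $h=1$. The same short proof therefore gives the Bayesian regret bound for GP-UCB itself.

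**Earlier ideas.** Lemma 1 below is the standard summation argument of Dani, Hayes, and Kakade (2008) and Srinivas et al. (2010), in the factorwise form of Hoang et al. Bounding differences instead of values is familiar from best-arm identification (Soare, Lazaric, and Munos 2014). Shrinking the domain toward an optimum to obtain a nearly optimal set of known volume is the device of Blum and Kalai (1999). Lemma 2 combines a pigeonhole argument in the manner of Bull (2011) with a variance bound from averaging nearby observations, as in Shekhar and Javidi (2017). Our contribution is Theorem 1 and its use in place of the confidence-interval argument, which we have not seen elsewhere.

## 6 Conclusion

The regret bound for DEC-HBO follows from a volume comparison: the inputs that beat a query by more than its margin cannot include all the nearly optimal ones. Together with two elementary facts about information gain, this gives a self-contained proof of the full theorem. It would be useful to find an additive acquisition function to which the argument applies without Condition V.

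## A Proof of Theorem 1

Fix $t$ and $\mathbf x\in\mathcal D$, and condition on the first $t-1$ observations. Then $\mathbf x_t$ is fixed and $f(\mathbf x)-f(\mathbf x_t)$ is Gaussian. Its mean $m$ and standard deviation $s$ satisfy

$$m\le\beta_t^{1/2}\big(w_t(\mathbf x_t)-w_t(\mathbf x)\big),\qquad s\le w_t(\mathbf x_t)+w_t(\mathbf x).$$

The first inequality is the selection rule (2). The second holds because the standard deviation of a sum is at most the sum of the standard deviations. Hence $m+\beta_t^{1/2}s\le B_t$.

A Gaussian exceeds its mean by more than $u\ge0$ standard deviations with probability at most $\frac12e^{-u^2/2}$. Averaging over the observations therefore gives

$$\Pr(\mathbf x\in\mathcal E_t)\le\tfrac12e^{-\beta_t/2}\le\frac{\delta p_t}{2\pi_t}.$$

Integrate with respect to $\nu$, divide by $p_t$, and sum over $t$. By Tonelli's theorem,

$$\mathbb E\sum_{t\ge1}\frac{\nu(\mathcal E_t)}{p_t}\le\frac\delta2 .$$

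By Markov's inequality, with probability at least $1-\delta/2$ the sum is less than $1$, and then so is each term. ∎

## B Proof of Theorem 2

The following two lemmas concern only covariances, and they also serve Appendix C. Abbreviate $v_t^{\mathcal I}\triangleq\widehat\sigma_{t-1}^{\mathcal I}(\mathbf x_t^{\mathcal I})^2$. In $\mathbf I+\sigma_\epsilon^{-2}\mathbf K_t^{\mathcal I}$, the Schur complement of the leading $(t-1)\times(t-1)$ block is $1+v_t^{\mathcal I}/\sigma_\epsilon^2$. Thus, for any sequence of inputs,

$$\log\det(\mathbf I+\sigma_\epsilon^{-2}\mathbf K_n^{\mathcal I})=\sum_{t=1}^n\log(1+v_t^{\mathcal I}/\sigma_\epsilon^2). \tag{3}$$

**Lemma 1.** *Under Condition V, $\sum_{t=1}^nB_t\le(Cn\beta_n\gamma_n)^{1/2}$.*

*Proof.* Since $0\le v_t^{\mathcal I}\le\sigma_s^2$, concavity of the logarithm gives

$$v_t^{\mathcal I}\le\frac{\sigma_s^2\log(1+v_t^{\mathcal I}/\sigma_\epsilon^2)}{\log(1+\sigma_s^2/\sigma_\epsilon^2)} .$$

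Apply Cauchy–Schwarz over the $n|\mathcal U|$ pairs $(t,\mathcal I)$ together with Condition V, and then use this inequality and (3):

$$\Big(\sum_{t=1}^nB_t\Big)^2\le\frac{4\beta_n\,n|\mathcal U|}{h}\sum_{\mathcal I\in\mathcal U}\sum_{t=1}^nv_t^{\mathcal I}\le Cn\beta_n\gamma_n .\qquad∎$$

**Lemma 2.** *If $\mathcal D$ is finite or Assumption 3 holds, then $\gamma_n\in\mathcal O(n^{d/(d+2)})$. Consequently, $(n\beta_n\gamma_n)^{1/2}\in o(n)$ whenever $\beta_n\in\mathcal O(\log n)$.*

*Proof.* There is a constant $M$ such that $f(\mathbf x)-f(\mathbf x')$ always has standard deviation at most $M\|\mathbf x-\mathbf x'\|_1$. This is immediate for finite $\mathcal D$. Under Assumption 3, we may take $M=2L$. Indeed, a Gaussian with standard deviation $s>0$ lies in $[-u,u]$ with probability at most $u/s$, and here that probability is at least $1/2$ for $u=L\|\mathbf x-\mathbf x'\|_1$. Since the variances of independent factors add, each $f_{\mathcal I}$ obeys the same bound.

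For $n\ge2$, let $k\triangleq\lfloor(n-1)^{1/(d+2)}\rfloor$ and cut $[0,r]^d$ into $k^d$ equal cubes. Since $n>k^{d+2}$, among any $n$ inputs some $k^2+1$ share a cube. Reorder the inputs so that one of these comes last, which leaves the determinant in (3) unchanged.

Predict $f_{\mathcal I}(\mathbf x_n^{\mathcal I})$ by averaging noisy observations of $f_{\mathcal I}$ at the other $k^2$ inputs. The posterior variance is the least possible mean squared error, so

$$v_n^{\mathcal I}\le(Mrd/k)^2+\sigma_\epsilon^2/k^2\in\mathcal O(n^{-2/(d+2)}),$$

uniformly in the inputs. By (3) and $\log(1+u)\le u$, it follows that $\gamma_n^{\mathcal I}\le\gamma_{n-1}^{\mathcal I}+\mathcal O(n^{-2/(d+2)})$. Summing over $n$ and $\mathcal I$ proves the claim. ∎

*Main Proof.* Apply Theorem 1 with $\nu$ uniform and $p_t=1/|\mathcal D|$. With probability at least $1-\delta/2$, every $\mathcal E_t$ is empty. Then $\mathbf x_*\notin\mathcal E_t$, which says that $r_t\le B_t$. Lemma 1 gives the bound on $R_n$, and Lemma 2 shows that it is $o(n)$. ∎

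## C Proof of Theorem 3

First let $\mathcal D=[0,r]^d$. Apply Theorem 1 with $\nu$ uniform and $p_t=\tau_t^{-d}$. With probability at least $1-\delta$, the function $f$ is $L$-Lipschitz and $\nu(\mathcal E_t)<\tau_t^{-d}$ for all $t$. Fix such an outcome.

The shrunken cube

$$\mathcal Q_t\triangleq\mathbf x_*+\tau_t^{-1}\big([0,r]^d-\mathbf x_*\big)\subseteq[0,r]^d$$

has uniform measure $\tau_t^{-d}$, so it contains a point $\mathbf x\notin\mathcal E_t$. This point satisfies $\|\mathbf x-\mathbf x_*\|_1\le rd/\tau_t\le1/(Lt^2)$, and hence

$$r_t=\big(f(\mathbf x_*)-f(\mathbf x)\big)+\big(f(\mathbf x)-f(\mathbf x_t)\big)\le t^{-2}+B_t. \tag{4}$$

For any other compact $\mathcal D$, let $P:[0,r]^d\to\mathcal D$ be the nearest-point map in $\|\cdot\|_1$, with ties broken lexicographically so that $P$ is Borel. Take $\nu$ to be the image of the uniform measure under $P$. The same comparison gives $\mathbf z\in\mathcal Q_t$ with $\mathbf x\triangleq P(\mathbf z)\notin\mathcal E_t$. Since $\mathbf x_*\in\mathcal D$, we have

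$$\|\mathbf x-\mathbf x_*\|_1\le2\|\mathbf z-\mathbf x_*\|_1\le2rd/\tau_t\le1/(Lt^2),$$

so (4) holds again.

Summing (4) and applying Lemma 1 gives $R_n\le(Cn\beta_n\gamma_n)^{1/2}+\pi^2/6$ for all $n$. By Lemma 2, this is $o(n)$ when $\beta_t\in\mathcal O(\log t)$. ∎
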